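\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{ass*}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Sharp Training Threshold for Joint Channel Estimation in Interference-Limited Cloud RAN With Unknown Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short training in a dense cloud radio access network (CRAN) has been benchmarked against an oracle that is told which remote radio heads (RRHs) are strongest, whereas compressive sensing guarantees pay a logarithmic factor for finding them. This paper determines how much training is needed when the cloud knows no position but processes the unquantized observations of all users together. The model has $N$ RRHs and about $\beta N$ users, placed uniformly at fixed density, with Rayleigh fading and path loss exponent $\alpha>2$. As $N\to\infty$, there is a sharp threshold at
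\[
m^{*}=\frac{2}{\alpha-2}\Big(1+\frac1\beta\Big)\frac{\log N}{\log\log N}
\]
pilot symbols. Below $(1-\varepsilon)m^*$, no position-independent pilots and no estimator make the error of a typical user vanish in probability. Above $(1+\varepsilon)m^*$, with $o(N)$ complex Gaussian pilot symbols and negligible noise, a joint estimator attains, asymptotically and in probability, the smallest error possible for these pilots when all positions are known. This error equals the optimized least squares oracle expression of Stefanatos and Wunder times $\Gamma(2-2/\alpha)^{\alpha/2}<1$.
\end{abstract}

\section{Introduction}

A cloud radio access network (CRAN) connects many remote radio heads (RRHs) to one baseband unit. To coordinate them, this unit needs the channels between the RRHs and the user equipments (UEs). Orthogonal training takes one symbol per RRH, which a large network cannot afford. Shorter training is possible because path loss makes most channels weak, but the estimator must then know, or discover, which channels matter.

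Some schemes assume that this knowledge is available in the form of positions \cite{ZYZ}. Others use compressive sensing (CS) \cite{XRL}. Standard CS guarantees need of order $s\log(N/s)$ symbols to find $s$ significant channels among $N$ \cite{FR}, and the logarithm is unavoidable for stable recovery of a single worst-case vector \cite{DIPW}. Stefanatos and Wunder \cite{SW} proposed as a benchmark the least squares \emph{oracle}, which is told the identities of the strongest RRHs. With $m$ Gaussian pilot symbols, no noise and path loss exponent $\alpha$, they found an optimized total error of order $m^{1-\alpha/2}$, whatever the network size. Their analysis leaves open how much training is needed to reach this performance without the oracle. Rao and Lau \cite{RL} let the UEs return their raw observations for joint recovery, and joint recovery can remove the logarithm for signals known to share a support \cite{DCS}. In a large CRAN, however, only nearby UEs share significant RRHs, and an estimator without positions does not know which UEs are nearby.

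In this paper, the question is answered for joint estimation under Rayleigh fading and negligible noise. The starting observation is that the significant RRHs of all $K$ UEs are governed by one planar arrangement. Describing it takes about $(N+K)\log N$ nats, however many channels each UE wants. It is shown that one UE observation carries at most $(\alpha/2-1)m\log m+O(m)$ nats about the arrangement, for every pilot matrix chosen independently of it. Comparing the two quantities gives a necessary training length of order $\log N/\log\log N$ when $K$ is proportional to $N$. The main result is that this length is also sufficient, with the same constant. Just above it, Gaussian pilots already give a typical UE the same asymptotic error as if every position were known.

The estimator first groups nodes by testing all partitions of small candidate sets for independence. Partition tests of this kind come from info-clustering \cite{Chan,RV}, and the statistic is that of Wilks \cite{Wilks}. Wang and Hu \cite{WH} showed that the associated multivariate information governs the matching of several shuffled Gaussian views, extending database alignment \cite{DCK}. Those models consist of independent tuples. Here all nodes belong to one dependent field, and the gain of $\log\log N$ comes from near linear dependence among a growing number of them. The estimator then converts graph distances into Euclidean distances, in the manner of \cite{BT,ACPV}. Its last step is linear, and the error for known positions is computed by the method of Tse and Hanly \cite{TH}. The new elements are the converse and the analysis of the grouping step, which together fix the threshold.

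\emph{Notation}: Logarithms are natural. $\|\cdot\|$ is the Euclidean or operator norm, and $(\cdot)^H$ is the Hermitian transpose. $\mathbf{M}_A$ keeps the columns in $A$, and $\mathbf{M}_{B,A}$ also restricts the rows to $B$. A $\mathrm{Gamma}(q)$ variable is a sum of $q$ independent unit exponentials. Limits are for $N\to\infty$, and w.h.p.\ means with probability tending to one. Implied constants may depend on fixed parameters.

\section{System Model and Performance Metric}

The network has $N$ RRHs and $K$ UEs, each with one antenna. These $n\triangleq N+K$ \emph{nodes} have independent uniform positions $x_v$ in a square $\mathcal{A}$ of area $N/\lambda$. The density $\lambda$ is fixed, and $K/N\to\beta\in(0,\infty)$. The channel from RRH $j$ to UE $u$ is
\begin{equation}
h_{uj}=c_{uj}\|x_u-x_j\|^{-\alpha/2},
\end{equation}
where $\alpha>2$ and the $c_{uj}$ are i.i.d.\ $\mathcal{CN}(0,1)$, independent of the positions. Let $\mathbf{H}\triangleq(h_{uj})$ and $\mathbf{h}_u\triangleq(h_{uj})_j$. RRH $j$ sends column $\mathbf{p}_j$ of a pilot matrix $\mathbf{P}\in\mathbb{C}^{m\times N}$, and UE $u$ receives
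\begin{equation}
\mathbf{y}_u=\mathbf{P}\mathbf{h}_u+\mathbf{w}_u,
\end{equation}
with independent noise $\mathbf{w}_u\sim\mathcal{CN}(\mathbf{0},\sigma_w^2\mathbf{I})$. For each UE this is the finite model of \cite{SW} with Rayleigh fading, where $m$ is called $N_p$. No Poisson approximation is made.

\begin{ass*}
The pilot matrix is independent of the positions, fading and noise. A \emph{joint estimator} is any, possibly randomized, function of $\mathbf{P},\mathbf{y}_1,\ldots,\mathbf{y}_K$. It knows the model parameters but no position.
\end{ass*}

Pilots are called \emph{Gaussian} if their entries are i.i.d.\ $\mathcal{CN}(0,1)$. Performance is measured at a \emph{typical} UE $o$, chosen uniformly at random, by the total squared error
\begin{equation}
\SE\triangleq\|\hat{\mathbf{h}}_o-\mathbf{h}_o\|^2 .
\end{equation}
Since $\E\|\mathbf{h}_o\|^2=\infty$, rare UEs can dominate the mean of $\SE$. The results are therefore stated in probability, so that convergence describes all but a vanishing fraction of the UEs.

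\section{The Training Threshold}

Define
\begin{equation}
a\triangleq\frac\alpha2-1,\quad \rho\triangleq\frac{\beta}{1+\beta},\quad
\kappa\triangleq\Big(\frac{2\pi^2\lambda}{\alpha\sin(2\pi/\alpha)}\Big)^{\alpha/2}.
\end{equation}

\begin{thm}\label{thm:main}
Fix $\alpha>2$, $\lambda,\beta>0$ and $\varepsilon\in(0,1)$.

(a) Suppose that
\begin{equation}\label{eq:below}
\rho\,a\,m\log m\le(1-\varepsilon)\log N .
\end{equation}
There is $c_0=c_0(\alpha,\lambda,\beta,\varepsilon)>0$ such that, for all large $N$, $\Prob(\SE>c_0)\ge c_0$ for every pilot matrix, every $\sigma_w^2\ge0$ and every joint estimator.

(b) Suppose that the pilots are Gaussian, $m=o(N)$, $\sigma_w^2=o(m^{-a})$, and
\begin{equation}\label{eq:above}
\rho\,a\,m\log m\ge(1+\varepsilon)\log N .
\end{equation}
There is a joint estimator for which
\begin{equation}
m^{a}\,\SE\to\kappa\quad\text{in probability}.
\end{equation}
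It uses $N^{O(1)}$ arithmetic operations if $m\ge\log^2N$, and $\exp(O(\log^3N))$ otherwise.

(c) Under the assumptions of (b), every estimator, even one given all positions, satisfies $\Prob(m^a\,\SE<\kappa-\xi)\to0$ for every $\xi>0$.
\end{thm}

Conditions (\ref{eq:below}) and (\ref{eq:above}) place the threshold at
\[
m^*=\frac{2}{\alpha-2}\Big(1+\frac1\beta\Big)\frac{\log N}{\log\log N}.
\]
Joint processing is essential at this scale.

\begin{cor}
If $m=O(\log N/\log\log N)$, no position-independent pilots and no estimator based only on $(\mathbf{P},\mathbf{y}_o)$ give $\SE\to0$ in probability.
\end{cor}
\begin{IEEEproof}
The error law of such an estimator does not depend on $K$. Apply Theorem \ref{thm:main}(a) with $\beta$ small enough.
\end{IEEEproof}

Several consequences can be read off the theorem.
\begin{itemize}
\item For Rayleigh fading, the optimized oracle expression for the mean total error in \cite[Prop.~4]{SW}, derived for real Gaussian pilots, is asymptotic to
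\[
\Big(\frac{\alpha\pi\lambda\,\Gamma(1+2/\alpha)}{\alpha-2}\Big)^{\alpha/2}m^{-a}.
\]
By the reflection formula, $\kappa m^{-a}$ is this expression times $\Gamma(2-2/\alpha)^{\alpha/2}<1$. The factor is $\pi/4$ at $\alpha=4$. A gain is possible because the oracle uses unregularized least squares.
\item The transition is abrupt. Below it the error does not vanish. Above it, knowledge of the positions has no first-order value for Gaussian pilots.
\item It is suggested in \cite{SW} that a small path loss exponent obstructs short training whatever the method. Part (a) gives a precise form of this for position-independent pilots, since $m^*$ is proportional to $1/(\alpha-2)$. For each fixed $\alpha>2$, however, $m^*=o(\log N)$.
\item Exchanging the two node types gives the same theorem for uplink training, with $\beta$ replaced by $1/\beta$ and $\lambda$ by $\beta\lambda$. There the observations are made at the RRHs, so no feedback from the UEs is needed.
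\end{itemize}

Rescaling lengths multiplies all channels by one constant, so $\lambda=1$ is assumed in the proofs.

\section{Necessity of the Training Length}

Let $X$ denote the collection of all positions. The following bound needs no constraint on the pilot powers and does not depend on $N$.

\begin{lem}\label{lem:info}
For every deterministic $\mathbf{P}$ and every UE $u$,
\[
I(X;\mathbf{y}_u)\le a\,m\log m+O(m),
\]
where the implied constant depends only on $\alpha$.
\end{lem}

The proof uses Lewis's change of basis \cite{Lewis}. Related uses of reciprocal exponential weights appear in subspace embeddings \cite{WZ}.

\begin{IEEEproof}
By data processing, assume $\sigma_w=0$. Delete zero columns and redundant rows, so that $\mathbf{P}$ has full row rank. Given $x_u$, the variables
\[
U_j\triangleq\mathrm{area}\{x\in\mathcal{A}:\|x-x_u\|\le\|x_j-x_u\|\}/N
\]
are i.i.d.\ uniform on $[0,1]$. Moreover, $\frac12\le NU_j/\|x_j-x_u\|^2\le\pi$, where the lower bound follows by shrinking $\mathcal{A}$ towards $x_u$.

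The function $\sum_j\|\mathbf{M}\mathbf{p}_j\|^{4/\alpha}$ has a minimizer subject to $|\det\mathbf{M}|=1$, because it tends to infinity with $\|\mathbf{M}\|$. Write $\mathbf{M}\mathbf{p}_j=\mu_j^{\alpha/4}\mathbf{e}_j$ with unit vectors $\mathbf{e}_j$. Stationarity says that $\sum_j\mu_j\mathbf{e}_j\mathbf{e}_j^H$ is a multiple of $\mathbf{I}$. After rescaling $\mathbf{M}$,
\begin{equation}\label{eq:lewis}
\sum_j\mu_j\mathbf{e}_j\mathbf{e}_j^H=\mathbf{I},\qquad\sum_j\mu_j=m .
\end{equation}
Given $X$, the vector $\mathbf{y}\triangleq N^{\alpha/4}\mathbf{M}\mathbf{y}_u$ is Gaussian. Its covariance $\bSig$ lies between two positive constant multiples of $\sum_j(\mu_j/U_j)^{\alpha/2}\mathbf{e}_j\mathbf{e}_j^H$.

Put $S=m^{\alpha/2}$. Comparison with the probability density $m!\,(\pi S)^{-m}(1+\|\mathbf{y}\|^2/S)^{-m-1}$, followed by Jensen's inequality, bounds the differential entropy:
\[
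\mathsf{h}(\mathbf{y})\le\log\frac{(\pi S)^m}{m!}+(m+1)\,\E\log\Big(1+\frac{\tr\bSig}{S}\Big).
\]
Since $\log(1+\cdot)$ is subadditive, the expectation is at most
\[
\sum_j\frac{\mu_j}{m}\int_0^\infty\log\big(1+(\pi/t)^{\alpha/2}\big)\,dt=O(1).
\]
Thus $\mathsf{h}(\mathbf{y})\le am\log m+O(m)$.

It remains to show that $\E\log\det\bSig\ge-O(m)$. Realize $U_j=1-e^{-\mu_jT_j}\le\mu_jT_j$, where $T_j$ is the first ring of an independent Poisson clock of rate $\mu_j$. Select $m$ vectors in turn. After $i$ selections with span $E$, wait for the next ring of a clock $j$ with $\dist^2(\mathbf{e}_j,E)\ge(m-i)/(2m)$, and select $\mathbf{e}_j$. By (\ref{eq:lewis}), $\sum_j\mu_j\dist^2(\mathbf{e}_j,E)=m-i$, so the eligible clocks have total rate at least $(m-i)/2$. The selection times $t_1,\ldots,t_m$ therefore satisfy $\sum_i\E t_i\le2m$. The clock selected at time $t_i$ has $T_j\le t_i$. Keeping only the selected terms gives
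\[
\det\bSig\ge e^{-O(m)}\frac{m!}{(2m)^m}\prod_{i=1}^m t_i^{-\alpha/2}.
\]
The inequality $\log t_i\le t_i$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a)]
The observations are independent given $(X,\mathbf{P})$, and (\ref{eq:below}) implies $m=o(\log N)$. Since $K/n\to\rho$, Lemma \ref{lem:info} gives
\begin{equation}\label{eq:infoup}
I(X;\mathbf{P},\mathbf{y}_1,\ldots,\mathbf{y}_K)\le(1-\varepsilon+o(1))\,n\log N .
\end{equation}
Suppose that $\Prob(\SE>\delta^2)<\delta^2$. The constant $\delta$ and two further constants $\upsilon\ge1$ and $k_0$ are chosen below. Tile $\mathcal{A}$ by $Z$ equal square cells of area in $[\upsilon,2\upsilon]$. Let $\mathcal{G}$ be the graph joining each UE $u$ to the $k_0$ RRHs with largest $|\hat h_{uj}|$.

A UE $u$ is joined to all RRHs in its cell if three conditions hold: its error has norm at most $\delta$; all these RRHs have $|h_{uj}|>3\delta$; and at most $k_0$ RRHs in the network have $|h_{uj}|>\delta$. For the typical UE, the failure probabilities are at most $\delta^2$, $O(\upsilon^{1+\alpha/2}\delta^2)$ and $O(\delta^{-4/\alpha}/k_0)$, respectively, the last two by first moment bounds.

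Call a cell good if it contains both node types and each of its UEs is joined to each of its RRHs. Taking $\upsilon$ large, then $\delta$ small, then $k_0$ large makes the expected fraction $\varphi$ of bad cells as small as desired. The number of nodes in a cell has second moment at most $2(n/Z)^2$. By the Cauchy--Schwarz inequality, bad cells hold at most $n\sqrt{2\varphi}$ nodes on average.

Keep only the edges of $\mathcal{G}$ whose ends lie in the same cell. The resulting graph has at most $Z+n\sqrt{2\varphi}$ components on average. Choose the constants so that this is at most $\xi^2n$, where $\xi=\varepsilon/3$. With probability at least $1-\xi$, the graph then contains a forest with at least $(1-\xi)n$ edges.

If $X$ were independent of $\mathcal{G}$, this event would have probability at most $2^{k_0K}Z^{-(1-\xi)n}$, by a union bound over forests. Data processing for relative entropy yields
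\[
I(X;\mathcal{G})\ge\big((1-\xi)^2-o(1)\big)\,n\log N .
\]
This contradicts (\ref{eq:infoup}) for large $N$. Hence $c_0=\delta^2$ has the stated property.
\end{IEEEproof}

\section{A Joint Estimator Attaining the Threshold}

The assumptions of Theorem \ref{thm:main}(b) are in force from now on. They imply $m\to\infty$ and, for large $N$, $\log N\le m^2$. Put $\ell\triangleq\log m$. The estimator first adds independent Gaussian noise of variance $m^{-\alpha}$ to each received symbol. The total noise variance $\sigma^2$ then satisfies
\[
m^{-\alpha}\le\sigma^2=o(m^{-a}).
\]
The following three steps are run for each UE and are described for $o$.

\emph{1) Shortlisting nearby nodes}: If $m\ge\log^2N$, let $\mathcal{U}$ be the set of all nodes and go to Step 2. Otherwise fix $\eta\in(0,1/100)$ with $(1-12\eta)(1+\varepsilon)>1$, and set
\[
k\triangleq m^{1-\eta},\qquad\theta\triangleq(1-10\eta)\rho\,a\log m .
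\]
Attach to node $v$ the vector $\mathbf{z}_v$, equal to $\mathbf{p}_v$ for an RRH and to $\mathbf{y}_v$ for a UE. Let $\mathbf{Z}$ have these columns. For a set $C$ of at most $k$ nodes and a partition $\Pi$ of $C$, define
\begin{align*}
\hat f(C)&\triangleq\log\det(\mathbf{Z}_C^H\mathbf{Z}_C/m),\\
\hat J(\Pi)&\triangleq\sum_{F\in\Pi}\hat f(F)-\hat f(C).
\end{align*}
Let $|\Pi|$ be the number of blocks and $d(\Pi)$ the number of nodes outside a largest block. Call $\Pi$ \emph{significant} if $|\Pi|\ge2$ and
\begin{equation}\label{eq:sig}
\hat J(\Pi)\ge(|\Pi|-1)\theta+d(\Pi)\,m^{-\eta/3}.
\end{equation}
The term $\theta$ pays for the $n$ ways in which an unrelated block could have been chosen.

Declare a \emph{link} $v\to v'$ if some set $C\ni v,v'$ with $|C|\le k$ has the following property: every partition of $C$ separating $v$ from $v'$ becomes significant when restricted to a suitable subset containing $v$. Let $\mathcal{U}$ consist of the nodes reachable from $o$ by at most $m$ links.

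\begin{prop}\label{prop:list}
If $m<\log^2N$, there is a constant $b$ such that, w.h.p., $\mathcal{U}$ contains no node farther than $m^b$ from $x_o$ and contains every node within distance $m$ of $x_o$.
\end{prop}
\begin{IEEEproof}
The two assertions are proved in Appendices A and B.
\end{IEEEproof}

\emph{2) Estimating distances}: Only nodes of $\mathcal{U}$ are used in this step. Say that UE $u$ \emph{hears} RRH $j$ if
\[
|\mathbf{p}_j^H\mathbf{y}_u|/m\ge\ell^{-\alpha/2}+2m^{-7/10}\|\mathbf{y}_u\| .
\]
For a unit vector $e\in\mathbb{R}^2$, let
\[
\Psi(t)\triangleq\int_{\mathbb{R}^2}\exp\big(-\|x+te/2\|^\alpha-\|x-te/2\|^\alpha\big)\,dx .
\]
Make two RRHs adjacent if at least $\beta\ell^2\Psi(1)$ UEs hear both. Pick an RRH $j_0$ heard by $o$, and let $\hat r_j$ be $\ell$ times the graph distance from $j_0$ to $j$. Put $\hat r_j=\infty$ whenever this is undefined. The true distance is $r_j\triangleq\|x_j-x_o\|$.

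\begin{prop}\label{prop:dist}
For all fixed $\xi,T>0$, w.h.p.,
\[
|\hat r_j-r_j|\le\xi\max\{r_j,m^{1/4}\}
\]
for every RRH $j$ with $\min\{r_j,\hat r_j\}\le T\sqrt m$.
\end{prop}
\begin{IEEEproof}
This is proved in Appendix C.
\end{IEEEproof}

\emph{3) Estimating the channels}: For $T\ge2$, put $\nu_T\triangleq\pi T^{-2a}/a$ and $\hat S\triangleq\{j:\hat r_j\le T\sqrt m\}$. Let $\hat{\mathbf{h}}_o$ minimize
\begin{equation}\label{eq:ridge}
\|\mathbf{y}_o-\mathbf{P}\mathbf{b}\|^2+\nu_T\,m^{-a}\sum_{j\in\hat S}\hat r_j^{\,\alpha}|b_j|^2
\end{equation}
over vectors $\mathbf{b}$ supported on $\hat S$.

\begin{prop}\label{prop:lin}
Theorem \ref{thm:main}(c) holds. Moreover, for every $\xi>0$, the estimator (\ref{eq:ridge}) satisfies
\[
\lim_{T\to\infty}\limsup_{N\to\infty}\Prob(|m^a\,\SE-\kappa|>\xi)=0 .
\]
\end{prop}
\begin{IEEEproof}
This is proved in Appendix D.
\end{IEEEproof}

Letting $T$ grow sufficiently slowly with $N$ gives the limit in Theorem \ref{thm:main}(b). Steps 2 and 3 take polynomially many operations. Exhaustive search in Step 1 takes $N^{O(k)}$ operations and is needed only when $k<\log^2N$. This completes the proof of Theorem \ref{thm:main}.

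\section{Conclusion}

For a uniformly deployed, interference-limited CRAN with Rayleigh fading, the training length needed for vanishing typical error without position information was determined to first order. It is of order $\log N/\log\log N$. Above it, joint processing of Gaussian pilots is asymptotically as accurate as estimation with known positions. The results concern convergence in probability with unquantized observations, and the proofs give no useful estimates at moderate network sizes. Convergence of the mean error, the effect of shadowing, and polynomial-time estimation near the threshold remain open.

\appendices

\section{No Distant Node Is Shortlisted}

The appendices use the Chernoff, Bernstein and Hanson--Wright inequalities and the usual bounds on extreme singular values of Gaussian matrices \cite{Ver}. They also use Anderson's inequality \cite{And}: adding a fixed vector to a centered Gaussian vector stochastically increases its norm.

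Since $\log N\le m^2$, w.h.p.\ every square of the unit grid holds at most $m^3$ nodes and all $|c_{uj}|^2\le m^3$. Fix positions and channels with these properties. The $m$ rows of $\mathbf{Z}$ are then i.i.d.\ Gaussian. Let $R$ be a fixed power of $m$, large enough that for every UE $u$,
\begin{equation}\label{eq:far}
\sum_{j:\|x_j-x_u\|>R}|h_{uj}|^2\le\sigma^2m^{-9}.
\end{equation}
This is possible because the sum is $O(m^6R^{2-\alpha})$.

Fix a node $v$. Call a partition of a set $C\ni v$, $|C|\le k$, \emph{separated} if its blocks have diameter at most $2kR$ and are more than $2R$ apart. There are at most
\begin{equation}\label{eq:count}
n^{c-1}e^{O(k\log m)}
\end{equation}
separated partitions with $c$ blocks. Indeed, after one node is chosen in each block not containing $v$, there are $m^{O(1)}$ choices for each further node and its block.

Fix a separated partition $\Pi$. Order its nodes block by block, starting with a largest block $F_1$. Let $E_x$ be the span of the vectors preceding node $x$, and let $E_x'$ be the span of those in its own block. Then
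\begin{equation}\label{eq:chain}
\hat J(\Pi)=\sum_{x\in C\setminus F_1}\log\frac{\dist^2(\mathbf{z}_x,E_x')}{\dist^2(\mathbf{z}_x,E_x)} .
\end{equation}
Suppose first that the blocks are independent. Whitening each block leaves $\hat J$ unchanged, so all entries may be taken i.i.d.\ standard Gaussian. Given the predecessors, each ratio in (\ref{eq:chain}) is the reciprocal of a $\mathrm{Beta}(m-i,i-i')$ variable, where $i=\dim E_x$ and $i'=\dim E_x'$. Its moment of order $t=(1-\eta)m$ is
\[
\prod_{l=i'+1}^{i}\frac{m-l}{m-l-t}\le(2/\eta)^k .
\]
Hence $\E e^{t\hat J(\Pi)}\le(2/\eta)^{kd(\Pi)}$. As $k=o(m^{1-\eta/3})$, Markov's inequality bounds the probability of (\ref{eq:sig}) by
\begin{equation}\label{eq:null}
e^{-(1-\eta)m\theta(c-1)} .
\end{equation}

To remove the independence assumption, let $\mathbf{R}$ be the covariance of a row of $\mathbf{Z}_C$. Let $\mathbf{R}_0$ be this covariance after all channels longer than $R$ are set to zero. Under $\mathbf{R}_0$ the blocks are independent. A linear form whose UE coefficients form the vector $\mathbf{s}$ has variance at least $\sigma^2\|\mathbf{s}\|^2$ under $\mathbf{R}_0$. By (\ref{eq:far}), its deleted part has variance at most $\sigma^2m^{-8}\|\mathbf{s}\|^2$. Therefore
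\[
(1-m^{-4})^2\mathbf{R}_0\preceq\mathbf{R}\preceq(1+m^{-4})^2\mathbf{R}_0\triangleq\mathbf{R}_1 .
\]
The true density of $\mathbf{Z}_C$ is thus at most $(\det\mathbf{R}_1/\det\mathbf{R})^m\le2$ times its density under $\mathbf{R}_1$. So (\ref{eq:null}) holds in the true model up to a factor of two.

The choice of $\eta$ and (\ref{eq:above}) give $(1-2\eta)m\theta\ge\log n$ for large $N$. Summing over $c\ge2$ with (\ref{eq:count}), the probability that any separated partition is significant is at most $e^{O(k\log m)-\eta m\theta}\le e^{-m}$.

Now suppose that $v\to v'$ with witness $C$ and $\|x_v-x_{v'}\|>2kR$. Join nodes of $C$ at distance at most $2R$. The connected components separate $v$ from $v'$, and every restriction of this partition to a subset containing $v$ is separated. One such restriction must be significant. Thus $v$ has a link longer than $2kR$ with probability at most $e^{-m}$. A union bound over the $m^{O(1)}$ nodes within distance $2mkR$ of $x_o$ proves the first assertion of Proposition \ref{prop:list}.

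\section{Every Nearby Node Is Shortlisted}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(m^{-t})$ for every fixed $t$. The w.o.p.\ bounds below remain valid when the positions of a bounded number of specified nodes are conditioned on. They can therefore be applied simultaneously to the relevant nodes, or pairs of nodes, within distance $m^{O(1)}$ of $x_o$, whose expected number is $m^{O(1)}$.

Two facts are used here and in Appendix C. First, for fixed $\xi>0$, w.o.p.\ every disc of radius $\xi\ell$ lying in $\mathcal{A}$ and within distance $2m$ of $x_o$ contains an RRH. This follows from a union bound over a grid. Second, for a UE $u$, w.o.p.,
\begin{equation}\label{eq:disc}
\sum_{j:\|x_j-x_u\|\le t}|c_{uj}|^2\le16\pi t^2\quad\text{for all }t\ge\ell .
\end{equation}
Indeed, the sum $S$ satisfies $\E e^{S/2}\le e^{\pi t^2}$, so $\Prob(S>4\pi t^2)\le e^{-\pi t^2}$. Apply this at $t=2^i\ell$, $i\ge0$.

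\subsection{A determinant bound}

\begin{lem}\label{lem:det}
Let $\mathbf{M}$ have $p$ rows and independent circular complex Gaussian entries. Divide the rows into groups and assign disjoint sets of columns to the groups. Let $q\ge2$ be an integer. Suppose that each row in a group of size $p_i$ has at least $p_i+q$ entries of variance at least $g$ in the columns of that group. Then, for $s>0$,
\[
\Prob\big(\det\mathbf{M}\mathbf{M}^H<(gq/2)^pe^{-s}\big)\le e^{-\lfloor q/2\rfloor s}.
\]
\end{lem}
\begin{IEEEproof}
Consider first one group, allowing arbitrary means. The determinant is the product of the squared distances of the rows from the spans of their predecessors. For a given row, restrict to $p_i+q$ coordinates of variance at least $g$ and standardize them. By Anderson's inequality, the squared distance conditionally dominates $g\,\mathrm{Gamma}(q)$. For $t=\lfloor q/2\rfloor$,
\[
\E\,\mathrm{Gamma}(q)^{-t}=\prod_{l=1}^t(q-l)^{-1}\le(q/2)^{-t}.
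\]
Hence
\begin{equation}\label{eq:negmom}
\E(\det\mathbf{M}\mathbf{M}^H)^{-t}\le(gq/2)^{-pt}.
\end{equation}

For several groups, discard unassigned columns and condition on the off-diagonal blocks. For a block diagonal $\mathbf{U}=\diag(\mathbf{U}_i)$ in which $\mathbf{U}_i$ has $p_i$ orthonormal columns, $\det\mathbf{M}\mathbf{M}^H\ge|\det\mathbf{M}\mathbf{U}|^2$. Choose the $\mathbf{U}_i$ in turn. The $i$-th pivot in block elimination of $\mathbf{M}\mathbf{U}$ is $\mathbf{S}_i\mathbf{U}_i$, where $\mathbf{S}_i$ is the $i$-th diagonal block of $\mathbf{M}$ plus a matrix determined by the earlier diagonal blocks. Let the columns of $\mathbf{U}_i$ span the range of $\mathbf{S}_i^H$. Then $|\det\mathbf{M}\mathbf{U}|^2=\prod_i\det\mathbf{S}_i\mathbf{S}_i^H$. The one-group bound applies conditionally to each factor, so (\ref{eq:negmom}) holds again. Markov's inequality finishes the proof.
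\end{IEEEproof}

\subsection{Estimates on a patch}

Set
\begin{gather*}
\gamma\triangleq\frac{\eta}{4(\alpha+6)},\qquad k_1\triangleq km^{-4\gamma},\\
\Delta\triangleq\ell\big\lfloor\sqrt k\,m^{-\gamma}/\ell^2\big\rfloor,\qquad L\triangleq\Delta\lfloor m^\gamma\rfloor\sim\sqrt k/\ell .
\end{gather*}
Fix a node $v$. Let $Q_r$ be the square of half-side $r$ centered at $x_v$, and assume $Q_{3L}\subset\mathcal{A}$. Let $V_r$ be the set of nodes in $Q_r$. All radii $r$ below are multiples of $\Delta$. For $r+\Delta\le3L$, let $C_r$ consist of the UEs in $Q_r$ and the RRHs in $Q_{r+\Delta}$, so that
\[
V_r\subseteq C_r\subseteq V_{r+\Delta}.
\]
For a node set $F$, write $F^{\mathrm U}$ and $F^{\mathrm R}$ for its UEs and RRHs.

Tile $Q_{3L}$ by cells of side $\ell$. W.o.p., every cell has $(1\pm\eta)\ell^2$ RRHs and $(1\pm\eta)\beta\ell^2$ UEs, and then $|V_{3L}|\le k$. By (\ref{eq:disc}), w.o.p.\ every UE $u\in V_{3L}$ satisfies
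\begin{equation}\label{eq:tau}
\sigma^2+\sum_{j:\|x_j-x_u\|\ge\Delta}|h_{uj}|^2\le\tau,
\end{equation}
where $\tau$ is a constant multiple of $\Delta^{-2a}$. In particular,
\begin{equation}\label{eq:logtau}
\log(1/\tau)=(1-\eta-2\gamma-o(1))\,a\log m .
\end{equation}

Given $\mathbf{H}$, let $f(F)$ be the log determinant of the covariance of a row of $\mathbf{Z}_F$. If $A$ is the set of all RRHs outside $F$, then
\begin{equation}\label{eq:f}
f(F)=\log\det\big(\mathbf{H}_{F^{\mathrm U},A}\mathbf{H}_{F^{\mathrm U},A}^H+\sigma^2\mathbf{I}\big),
\end{equation}
which is zero if $F$ has no UE. The function $f$ is subadditive on disjoint sets. Define $J(\Pi)$ as $\hat J(\Pi)$ with $f$ in place of $\hat f$.

\begin{lem}\label{lem:patch}
W.o.p., the following hold simultaneously, with uniform error terms.

(i) Every partition $\Pi$ of a subset of $V_{3L}$ satisfies $|\hat J(\Pi)-J(\Pi)|\le d(\Pi)m^{-\eta/3}$.

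(ii) If $F\subseteq V_{3L}$ and $1\le|F|\le k_1$, then
\[
f(F)\ge-|F^{\mathrm U}|\big(a\log|F|+o(\log m)\big).
\]

(iii) For $D\subseteq C_r$, let $\mu(D)$ be the larger of $|D^{\mathrm U}|$ and $(1-3\eta)\rho|D\cap V_r|$. Then
\[
f(C_r\setminus D)-f(C_r)\ge\mu(D)\big(\log(1/\tau)-o(\log m)\big).
\]

(iv) If $r\ge2L$ and $C_r$ is split into sets $F,F'$, each with at least $k_1$ nodes, then
\[
f(F)+f(F')-f(C_r)\ge k\,m^{-\eta/4-o(1)}.
\]
\end{lem}

\begin{IEEEproof}
(i) For $x\notin F$, the increment $\hat f(F\cup\{x\})-\hat f(F)$ differs from the corresponding increment of $f$ by a variable distributed as $\log(\mathrm{Gamma}(m-|F|)/m)$. Its modulus exceeds $m^{-\eta/3}/2$ with probability $\exp(-\Omega(m^{1-2\eta/3}))$. There are at most $k2^k$ pairs $(x,F)$. As in (\ref{eq:chain}), $\hat J-J$ is a signed sum of $2d(\Pi)$ such differences.

(ii) Let $|F|=i$, and assume that $F$ contains a UE. Each such UE lies in a square of $\lceil\sqrt i\rceil^2$ cells inside $Q_{3L}$. It therefore has at least $|F^{\mathrm U}|+q$ RRHs outside $F$ within distance $3\ell\sqrt i$, where $q=\lfloor i\ell^2/2\rfloor$. Apply Lemma \ref{lem:det} to (\ref{eq:f}) with one group, $g=(3\ell\sqrt i)^{-\alpha}$ and $s=1$. Here $\log(gq/2)=-a\log i-O(\log\ell)$. The total failure probability is at most $\sum_{i\ge1}k^ie^{-i\ell^2/5}$.

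The last two parts use a common inequality. Let $F,F'\subseteq C_r$ be disjoint and together contain all RRHs of $C_r$. Take $B\subseteq F^{\mathrm U}$ and $A\subseteq F'^{\mathrm R}$ with $1\le p\triangleq|A|\le|B|$, and put $\mathbf{M}=\mathbf{H}_{B,A}$. Then
\begin{multline}\label{eq:cut}
f(F)+f(F')-f(F\cup F')\\
\ge p\log\Big(1+\frac{p\,(\det\mathbf{M}^H\mathbf{M})^{1/p}}{|B|\,\tau}\Big).
\end{multline}
To see this, note that the left side is the mutual information between $F$ and $F'$ in one row of $\mathbf{Z}$, given $\mathbf{H}$. It is at least the information between $B$ and $F'^{\mathrm R}$ given $F^{\mathrm R}$, and hence at least $\log\det(\mathbf{I}+\mathbf{M}^H\bSig^{-1}\mathbf{M})$. Here $\bSig$ is the covariance of the symbols received by $B$ given the pilots in $C_r$. By (\ref{eq:tau}), $\tr\bSig\le|B|\tau$. If $\mathbf{U}$ is an orthonormal basis of the range of $\mathbf{M}$, then
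\[
\det(\mathbf{U}^H\bSig^{-1}\mathbf{U})\ge\frac1{\det(\mathbf{U}^H\bSig\mathbf{U})}\ge\Big(\frac p{|B|\tau}\Big)^p .
\]
Now (\ref{eq:cut}) follows from $\det(\mathbf{I}+\mathbf{T})\ge(1+(\det\mathbf{T})^{1/p})^p$ for $p\times p$ matrices $\mathbf{T}\succeq\mathbf{0}$.

(iii) By (\ref{eq:tau}) and Hadamard's inequality,
\begin{equation}\label{eq:ues}
f(C_r\setminus D^{\mathrm U})-f(C_r)\ge|D^{\mathrm U}|\log(1/\tau).
\end{equation}
Put $q=\lfloor\eta\beta\ell^2\rfloor$. Consider a cell of $Q_r$ with $n_{\mathrm U}$ UEs, in which $D$ has $d_{\mathrm U}$ UEs and $d_{\mathrm R}$ RRHs. Select $\min\{d_{\mathrm R},(n_{\mathrm U}-d_{\mathrm U}-q)_+\}$ of these RRHs. The number selected, plus $d_{\mathrm U}$, is at least
\[
\min\{d_{\mathrm U}+d_{\mathrm R},\,n_{\mathrm U}-q\}\ge(1-3\eta)\rho\,(d_{\mathrm U}+d_{\mathrm R}),
\]
by the cell counts. Let $A$ be the set of all selected RRHs, so that $|A|+|D^{\mathrm U}|\ge\mu(D)$. Let $B$ consist of the UEs outside $D$ in the cells meeting $A$. Then $|B|\le2\beta\ell^2|A|$, and in each such cell $B$ outnumbers $A$ by at least $q$.

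There are at most $(k2^{2\beta\ell^2})^p$ such pairs $(A,B)$ with $|A|=p$. Apply Lemma \ref{lem:det} to $\mathbf{M}^H$, with groups given by the cells, $g=(2\ell)^{-\alpha}$ and $s=p\sqrt\ell$. A union bound gives $(\det\mathbf{M}^H\mathbf{M})^{1/p}\ge m^{-o(1)}$ for all these pairs, w.o.p. Use (\ref{eq:cut}) with $F=C_r\setminus D$ and $F'=D^{\mathrm R}$. Since $f(F')=0$,
\[
f(C_r\setminus D)-f(C_r\setminus D^{\mathrm U})\ge|A|\big(\log(1/\tau)-o(\log m)\big).
\]
For empty $A$ this holds by subadditivity. Adding (\ref{eq:ues}) proves (iii).

(iv) One of the two sets has at least $k_1/2$ UEs while the other has at least $k_1/2$ RRHs. Indeed, $C_r$ has more than $k_1$ nodes of each type. If $F$ has at least half of the UEs and $F'$ has fewer than $k_1/2$ RRHs, the claim holds with their roles exchanged.

Apply (\ref{eq:cut}) with $p=\lfloor k_1/4\rfloor$ and $|B|=2p$. Lemma \ref{lem:det}, with $q=s=p$ and $g=(9L)^{-\alpha}$, gives $(\det\mathbf{M}^H\mathbf{M})^{1/p}\ge gp/(2e)$. Since $p^2/k$ grows polynomially in $m$, this holds w.o.p.\ for all of the at most $2^k$ choices of $(A,B)$. Finally, $gp/\tau=m^{-(\alpha+2)\gamma+o(1)}$, so the right side of (\ref{eq:cut}) is at least $km^{-(\alpha+6)\gamma-o(1)}$.
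\end{IEEEproof}

\subsection{Every separating partition is detected}

Assume the conclusions of Lemma \ref{lem:patch}. It will be shown that $V_{3L}$ witnesses $v\to v'$ for every other node $v'\in V_L$. Let $\Pi$ be a partition of $V_{3L}$ separating $v$ from $v'$, and let $\Pi_r$ be its restriction to $C_r$. There are two cases.

\emph{Case 1}: One block contains all but at most $k_1$ nodes of $V_{2L}$. Call this block large and all others small, and consider $L\le r<2L$.

\emph{Case 2}: There is no such block. Call a block large if it has more than $k_1$ nodes and small otherwise, and consider $2L\le r<3L$. There are at most $m^{4\gamma}$ large blocks. The blocks can be grouped into two classes, each with at least $k_1$ nodes of $V_{2L}$. For the first class, take a single block of that size if one exists, and otherwise add blocks until that size is reached. Subadditivity and (iv) give
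\begin{equation}\label{eq:case2}
J(\Pi_r)\ge km^{-\eta/4-o(1)}.
\end{equation}

In either case, a small block has at most $k_1$ nodes in $C_r$. Let $c(r)$ count the small blocks meeting $V_r$, and let $e(r)$ count their nodes in $V_r$. These are nondecreasing integers bounded by $k$. Each can grow by a factor exceeding $1+\eta$ only $O(\log k)$ times, whereas $\lfloor m^\gamma\rfloor$ radii are available. Hence some admissible $r$ satisfies
\begin{equation}\label{eq:slow}
c(r+\Delta)\le(1+\eta)c,\qquad e(r+\Delta)\le(1+\eta)e,
\end{equation}
where $c=c(r)$ and $e=e(r)$. Fix this $r$ and write $J=J(\Pi_r)$.

For $1\le s\le k_1$, let $D_s$ be the union of the small blocks of $\Pi_r$ having at most $s$ nodes. Merging the remaining blocks can only decrease $J$. Parts (ii) and (iii) therefore give
\begin{equation}\label{eq:key}
J\ge(1-3\eta)\rho\,|D_s\cap V_r|\Big(\log\frac{1}{\tau s^a}-o(\log m)\Big).
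\end{equation}
The last factor is positive by (\ref{eq:logtau}). With $s=k_1$, this yields
\begin{equation}\label{eq:beta}
J\ge\gamma\rho\,a\,e\log m .
\end{equation}
It follows that
\begin{equation}\label{eq:alpha}
J\ge(1-6\eta)\rho\,a\,c\log m .
\end{equation}
Indeed, this is immediate from (\ref{eq:beta}) if $e\ge c/\gamma$. Otherwise take the constant $s=2/(\gamma\eta)$. By (\ref{eq:slow}), at most $\eta c$ small blocks of $\Pi_r$ have more than $s$ nodes. Thus $|D_s\cap V_r|\ge(1-\eta)c$, and (\ref{eq:key}) gives (\ref{eq:alpha}).

By (\ref{eq:slow}) and (\ref{eq:alpha}), $\theta$ times the number of small blocks of $\Pi_r$ is at most $(1-3\eta)J$. In Case 1 there is only one large block and $d(\Pi_r)\le(1+\eta)e$, so $d(\Pi_r)m^{-\eta/3}=o(J)$ by (\ref{eq:beta}). In Case 2, both $m^{4\gamma}\theta$ and $d(\Pi_r)m^{-\eta/3}$ are $o(J)$ by (\ref{eq:case2}). In both cases, for large $N$,
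\[
J\ge(|\Pi_r|-1)\theta+2d(\Pi_r)m^{-\eta/3}.
\]
Also $|\Pi_r|\ge2$, since $v,v'\in C_r$. By (i), $\Pi_r$ is significant, and $v\to v'$ follows.

Finally, since $m<\log^2N$, the point $x_o$ is w.h.p.\ farther than $3m$ from the boundary of $\mathcal{A}$. Thus, w.h.p., every node within distance $2m$ of $x_o$ links to all other nodes within distance $L$ of itself. Every disc of radius $\ell$ in this region contains an RRH. Any node within distance $m$ of $x_o$ is therefore reached in $O(m/L)\le m$ links. This proves the second assertion of Proposition \ref{prop:list}.

\section{Proof of Proposition \ref{prop:dist}}

Assume $T\ge1$ and $\xi<1/10$, and put $R_1=10T\sqrt m$. W.h.p., the disc of radius $2R_1$ about $x_o$ lies in $\mathcal{A}$ and all its nodes belong to $\mathcal{U}$. Also, w.h.p.\ $\mathcal{U}$ is contained in a set $\mathcal{U}^+$ determined by the positions, with $\log|\mathcal{U}^+|=O(\sqrt m)$. Take all nodes if $m\ge\log^2N$, and use Proposition \ref{prop:list} otherwise.

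Let $s_u^2\triangleq\|\mathbf{h}_u\|^2+\sigma^2$. Given the positions and channels, Bernstein's inequality shows that
\[
\Big|\frac{\mathbf{p}_j^H\mathbf{y}_u}m-h_{uj}\Big|\le\frac{s_u}{m^{1/5}},\qquad\frac{s_u}2\le\frac{\|\mathbf{y}_u\|}{\sqrt m}\le2s_u
\]
fail with probability $\exp(-\Omega(m^{3/5}))$. They therefore hold w.h.p.\ throughout $\mathcal{U}^+$. On this event, hearing implies $|h_{uj}|\ge\ell^{-\alpha/2}$. Conversely, for $u,j\in\mathcal{U}$, hearing is implied by
\begin{equation}\label{eq:hear}
|h_{uj}|\ge\ell^{-\alpha/2}+5m^{-1/10}\quad\text{and}\quad s_u\le m^{1/10}.
\end{equation}

By a first moment bound, w.o.p.\ a given node has no channel of modulus at least $\ell^{-\alpha/2}$ and length greater than $\ell^2$. In particular, $j_0$ exists w.h.p.\ by (\ref{eq:hear}), and $r_{j_0}\le\ell^2$. Moreover, an RRH $j$ with $r_j\le R_1$ can be adjacent only to RRHs $j'$ within distance $2\ell^2$ of it.

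Fix such a pair. By (\ref{eq:disc}), a UE with $s_u>m^{1/10}$ has an RRH within distance $m^{-1/(10\alpha)}$. W.o.p.\ there are $O(\ell^4)$ RRHs within distance $2\ell^2$ of $x_j$. Their discs of radius $m^{-1/(10\alpha)}$ have total area $m^{-\Omega(1)}$, so w.o.p.\ they contain at most $\ell$ UEs. The second condition in (\ref{eq:hear}) thus excludes at most $\ell$ relevant UEs.

Given $x_j$ and $x_{j'}$, count the UEs other than $o$ whose channels to both RRHs exceed one of the two modulus thresholds above. For either threshold the count is binomial, with mean
\[
\beta\ell^2\big(\Psi(\|x_j-x_{j'}\|/\ell)+o(1)\big).
\]
W.o.p.\ it differs from its mean by less than any fixed positive multiple of $\ell^2$. The function $\Psi$ is continuous and strictly decreasing on $[0,\infty)$, because $\|x+te/2\|^\alpha+\|x-te/2\|^\alpha$ is even and strictly convex in $t$. Consequently, w.h.p., every RRH with $r_j\le R_1$ is adjacent to all other RRHs within distance $(1-\xi)\ell$ and to none beyond $(1+\xi)\ell$.

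If $\hat r_j\le2T\sqrt m$, induction along a shortest path gives
\[
r_j\le\ell^2+(1+\xi)\hat r_j .
\]
If $r_j\le2T\sqrt m$, divide the segment from $x_{j_0}$ to $x_j$ into the fewest equal pieces of length at most $(1-3\xi)\ell$. Choose an RRH within distance $\xi\ell$ of each interior division point. The resulting path gives
\[
\hat r_j\le\frac{r_j+\ell^2}{1-3\xi}+\ell .
\]
When $\min\{r_j,\hat r_j\}\le T\sqrt m$, one of these bounds applies and shows that the other does too. Since $\ell^2=o(m^{1/4})$ and $\xi$ is arbitrary, the proposition follows.

\section{Proof of Proposition \ref{prop:lin}}

Fix $T\ge2$. Limits and order symbols for random quantities are understood in probability. Put
\begin{gather*}
t_j=r_j/\sqrt m,\quad\omega_j=t_j^\alpha,\quad\hat\omega_j=(\hat r_j/\sqrt m)^\alpha,\\
\bPhi=\mathbf{P}/\sqrt m,\quad\mathbf{h}=m^{\alpha/4}\mathbf{h}_o,\quad\mathbf{y}=m^{a/2}\mathbf{y}_o,
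\end{gather*}
and let $\bphi_j$ be the columns of $\bPhi$. Given the positions, the entries of $\mathbf{h}$ are independent $\mathcal{CN}(0,1/\omega_j)$. The vector $\mathbf{y}$ is $\bPhi\mathbf{h}$ plus noise of variance $o(1)$. In these units, squared error divided by $m$ equals $m^a\,\SE$.

Since $m=o(N)$, the measure $m^{-1}\sum_j\delta_{t_j}$ converges to $2\pi t\,dt$ on bounded intervals. A first moment bound for distant RRHs then gives $m^{-1}\sum_{t_j>T}\omega_j^{-1}\to\nu_T$.

Let $S=\{j:t_j\le T\}$ and $S^+=\{j:t_j\le2T\}$. W.h.p., $\|\bPhi_{S^+}\|$ is bounded by a constant, and
\begin{equation}\label{eq:convex}
\nu_T^{-1}\bPhi_{S^+}^H\bPhi_{S^+}+\diag(\omega_j)_{j\in S^+}\succeq c_T\mathbf{I}
\end{equation}
for a constant $c_T>0$. Indeed, the fewer than $m/4$ columns with $t_j\le1/4$ have least singular value at least $1/3$, and all other coordinates have $\omega_j\ge4^{-\alpha}$.

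\emph{1) Error with known positions}: For $\nu\in\{0,\nu_T\}$, let $\bXi_\nu$ be the posterior covariance of $\mathbf{h}_S$ given $\bPhi_S\mathbf{h}_S$ plus white Gaussian noise of variance $\nu$. Then $\|\bXi_0\|\le\|\bXi_{\nu_T}\|\le1/c_T$. Define
\[
\mathbf{G}\triangleq\Big(\nu\mathbf{I}+\sum_{j\in S}\omega_j^{-1}\bphi_j\bphi_j^H\Big)^{-1},
\]
and let $\mathbf{G}_j$ omit term $j$. Split $S$ into two halves, each with at least $2m$ columns. The singular value bounds for these halves show that all $\|\mathbf{G}_j\|$ are bounded by a constant w.h.p., even for $\nu=0$.

Put $s_j=\bphi_j^H\mathbf{G}_j\bphi_j$ and $s=\tr\mathbf{G}/m$. The Hanson--Wright inequality and $|\tr\mathbf{G}_j-\tr\mathbf{G}|\le\|\mathbf{G}_j\|$ give $\max_j|s_j-s|\to0$. The rank-one inversion formula gives
\[
[\bXi_\nu]_{jj}=\frac1{\omega_j+s_j},\qquad1=\nu s+\frac1m\sum_{j\in S}\frac{s_j}{\omega_j+s_j}.
\]
By monotonicity, $s$ converges to the unique positive root $s_{T,\nu}$ of
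\[
\nu s+\int_0^T\frac{2\pi ts}{t^\alpha+s}\,dt=1,
\]
and hence
\begin{equation}\label{eq:trace}
\nu+\tr\bXi_\nu/m\to1/s_{T,\nu}.
\end{equation}
The integral over $(0,\infty)$ equals $(\kappa s)^{2/\alpha}$. Thus $1/s_{T,\nu}\to\kappa$ as $T\to\infty$, for both choices of $\nu$.

\emph{2) Lower bound}: Reveal all positions, all noise, the channels of the other UEs, and the entries of $\mathbf{h}$ outside $S$. The posterior of $\mathbf{h}_S$ is Gaussian with covariance $\bXi_0$. By Anderson's inequality, the squared error of any estimator stochastically dominates the squared norm of a $\mathcal{CN}(\mathbf{0},\bXi_0)$ vector. That squared norm has mean $\tr\bXi_0$ and variance $O(m)$. Using (\ref{eq:trace}) and letting $T\to\infty$ proves Theorem \ref{thm:main}(c).

\emph{3) Upper bound with true distances}: Now take $\nu=\nu_T$. Let $\mathbf{b}$ be the rescaled minimizer of (\ref{eq:ridge}) with $r_j$ in place of $\hat r_j$. Condition on the positions and $\bPhi_S$. The vector $\mathbf{y}-\bPhi_S\mathbf{h}_S$ is centered and independent of $\mathbf{h}_S$, with covariance $(\nu+o(1))\mathbf{I}$. Hence the conditional mean of $Y\triangleq\|\mathbf{b}-\mathbf{h}\|^2/m$ tends to $1/s_{T,\nu}$, by (\ref{eq:trace}). The lower bound gives $\E(\kappa-Y)_+\to0$. Markov's inequality applied conditionally to $(Y-\kappa)_+$ yields
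\begin{equation}\label{eq:markov}
\limsup_{N\to\infty}\Prob(|Y-\kappa|>\xi)\le\frac{1/s_{T,\nu}-\kappa}{\xi},
\end{equation}
and the right side vanishes as $T\to\infty$.

\emph{4) Replacing the distances by their estimates}: The estimates depend on $\bPhi$ and $\mathbf{h}$, so a stability argument is needed. Let $\hat{\mathbf{b}}=m^{\alpha/4}\hat{\mathbf{h}}_o$. It suffices to prove $\|\hat{\mathbf{b}}-\mathbf{b}\|=o(\sqrt m)$. For $j\in S^+$, put
\[
\zeta_j\triangleq\bphi_j^H(\mathbf{y}-\bPhi\mathbf{b})/\nu=\bphi_j^H\mathbf{G}\mathbf{y}.
\]
The normal equations give $\zeta_j=\omega_jb_j$ on $S$. Given the positions and $\bPhi_{S^+}$, the covariance of $\mathbf{y}$ is at most $\mathbf{G}^{-1}+O(1)\mathbf{I}$. The conditional second moments of the $\zeta_j$ are therefore uniformly $O(1)$.

By Proposition \ref{prop:dist}, there is a deterministic $\xi_N\to0$ such that, w.h.p., $S$ and $\hat S$ differ only within $E=\{j:|t_j-T|\le\xi_N\}$. This set is determined by the positions and has $o(m)$ elements, so $\sum_{j\in E}|\zeta_j|^2=o(m)$. Let $\mathbf{b}'$ equal $\mathbf{b}$ on $\hat S$ and zero elsewhere. Then $\|\mathbf{b}-\mathbf{b}'\|=o(\sqrt m)$.

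At $\mathbf{b}'$, the residual of the normal equation for $\hat{\mathbf{b}}$ in coordinate $j\in\hat S$ is
\[
(\hat\omega_jb_j-\zeta_j)-\bphi_j^H\bPhi(\mathbf{b}-\mathbf{b}')/\nu .
\]
The second term has norm $o(\sqrt m)$ over $\hat S$. The same holds for the first term on each of the following three sets.
\begin{itemize}
\item On $\hat S\setminus S\subseteq E$, it equals $-\zeta_j$.
\item On the part of $S\cap\hat S$ with $r_j\ge m^{1/4}$, it equals $(\hat\omega_j/\omega_j-1)\zeta_j$, and $\hat\omega_j/\omega_j\to1$ uniformly.
\item On the remaining part, it equals $(\hat\omega_j-\omega_j)b_j$, where both weights are $O(m^{-\alpha/4})$. Since $\|\mathbf{h}_o\|=O(1)$ in probability, $\|\mathbf{b}\|=O(m^{\alpha/4})$, so this part has norm $O(1)$.
\end{itemize}
Finally, $\max_{j\in\hat S}|\hat\omega_j-\omega_j|\to0$. By (\ref{eq:convex}), the matrix of these normal equations has least eigenvalue at least $c_T/2$ w.h.p. Hence $\|\hat{\mathbf{b}}-\mathbf{b}'\|=o(\sqrt m)$. Together with (\ref{eq:markov}), this proves the proposition.

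\end{document}
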